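# A randomized working set method and sharp gradient bounds for minimax optimization problems with few active functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A working set is meant to make the cost of a minimax problem depend on the $s$ functions that matter at the solution rather than on all $m$ functions. We determine how far this is possible, counting evaluations of single gradients and of the vector of function values. For smooth strongly convex functions with condition number $\kappa$, and with $s$ given, a randomized working set method reduces the distance to the solution by a constant factor with $O(s\kappa)$ gradient evaluations and $\tilde O(s\kappa)$ value evaluations. It needs neither linear independence nor strict complementarity. In high dimension, for $\kappa\ge165$ and $m\ge s\kappa$, this gradient count is optimal up to a constant, so such methods cannot be accelerated. Deterministic methods need all $m$ gradients in high dimension, even when $s=\kappa=1$. If gradients of weighted sums are available, $\tilde O(s+\sqrt{s\kappa})$ evaluations suffice. For smooth nonconvex problems with inequality constraints, in which at most $s$ functions attain the largest objective and constraint values at each point of the feasible level set, a feasible descent method finds an $\varepsilon$-Fritz John point with $\tilde O(s\varepsilon^{-2})$ evaluations. All bounds concern evaluations only: the arithmetic work of our algorithms is exponential in $s$.

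**MSC:** 90C30; 90C47; 90C60; 65K05

**Keywords:** minimax optimization problems; inequality constraints; working set; random sketching; evaluation complexity

## 1 Introduction

Many problems of optimal control and engineering design take the form

$$\min F(x):=\max_{i\in I}f_i(x),\qquad \text{s.t. } f_j(x)\le 0,\quad j\in J,\tag{1}$$

where $I$ and $J$ partition $\{1,\dots,m\}$ and the functions $f_i:R^n\to R$ are smooth. Often $m$ and $n$ are both very large, while few functions are active at the solution. One simulation then returns all function values, but each gradient requires a further adjoint computation. We therefore distinguish three operations.

- A *value evaluation* returns $(f_1(x),\dots,f_m(x))$.
- A *gradient evaluation* returns $\nabla f_i(x)$ for one index $i$.
- A *weighted gradient evaluation* returns $\sum_i y_i\nabla f_i(x)$ for one $y\in R^m$.

By a *working set method* we mean any algorithm that uses only the first two. Below, $L$ is a Lipschitz constant of the gradients, $G$ bounds their norms, $\mu$ is a strong convexity constant, and $\kappa=L/\mu$. The symbol $\tilde O$ hides logarithmic factors.

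Methods with global complexity bounds fall roughly into three classes.

The first class treats (1) as a nonsmooth problem. Subgradient methods [1, 2] use one gradient per step, but the number of steps is polynomial in $G/\varepsilon$.

The second class smooths the maximum, usually by the entropy function [3, 4]. Related methods solve matrix games with a nearly optimal number of matrix-vector products [5]. The number of passes over the functions depends only logarithmically on $m$, but it is again polynomial in $G/\varepsilon$.

The third class linearizes every function and solves a quadratic subproblem. It needs $\tilde O(\sqrt\kappa)$ iterations in the strongly convex case [6, Section 2.3] and $O(\varepsilon^{-2})$ iterations in the nonconvex case [7]. Each iteration costs $m$ gradients.

Working sets were introduced to remove this factor $m$; see, for example, [8]. Ma, Zhang and Liu [9] combine a working set, defined through an identification function, with an explicit generalized gradient projection. Identification functions recover the active set near a solution under suitable regularity conditions [10, 11], but these results do not bound the cost of reaching that neighborhood. Clarkson's sampling method [12] is global. Its cost, however, depends on the largest basis of any subfamily of the functions, which can be of order $\min\{m,n\}$ even when a single function is active at the solution.

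We ask whether the total cost can be bounded by the size $s$ of the best working set, without knowing that set. To our knowledge, no global bound of this kind with logarithmic dependence on $m$ and $G/\varepsilon$ was available. Our results are as follows.

1. For strongly convex problems with $s$ given, a randomized working set gives linear convergence with $O(s\kappa\log(1/\varepsilon))$ gradient evaluations. This count does not depend on $m$, $n$ or $G$. The number of value evaluations is larger by a logarithmic factor (Theorem 1).
2. For nonconvex constrained problems with at most $s$ ties in the sense of Assumption A3, $\tilde O(s\varepsilon^{-2})$ evaluations give a feasible $\varepsilon$-Fritz John point (Theorem 2).
3. For $\kappa\ge165$, every randomized working set method needs $\Omega(\min\{m,s\kappa\})$ gradient evaluations (Theorem 3). Every deterministic method needs $m$ of them, even when $s=\kappa=1$ (Theorem 4). Both statements require $n$ to be large compared with the number of value evaluations, as they must, since finite differences recover all gradients.
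4. Weighted gradients restore acceleration in the strongly convex case: $\tilde O(s+\sqrt{s\kappa})$ evaluations suffice (Theorem 5).

The starting point is an observation about projection formulas such as that of [9]. They use the gradients only through their inner products and one linear combination. The inner products can be estimated from function values, well enough to compare all working sets of size $s$ at once.

Several ingredients are borrowed. The embedding in Lemma 1 is the usual restricted isometry argument [13]. Sketching a quadratic term while keeping the linear term exact is the idea of the iterative Hessian sketch [14]. The outer loop in Section 3 is a method of centers [15]. The lower bounds use resisting oracles [1] and randomly hidden directions [16]. Kornowski and Shamir [17] separated single from weighted gradients for deterministic algorithms on linear functions, in terms of $G/\varepsilon$ and without a sparsity assumption.

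Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 treats weighted gradients. Sections 6 and 7 contain conclusions and remaining questions.

## 2 Description of algorithm

We first take $J=\emptyset$; constraints are treated in Section 3. Let $\Lambda$ be the unit simplex of $R^m$. For $1\le s\le m$, let $\Lambda_s$ consist of its points with at most $s$ nonzero components. Write

$$f_\lambda:=\sum_i\lambda_if_i,\qquad v(W):=\min_x\max_{i\in W}f_i(x).$$

**Assumption A1** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The minimizer $x^*$ of $F$ satisfies $\|x^0-x^*\|\le R$.

Put $F^*=F(x^*)$. Fix an accuracy $\varepsilon\in(0,R]$ and let $\eta:=\mu\varepsilon^2/8$.

**Assumption A2** There is a set $W$ with $|W|\le s$ and $v(W)\ge F^*-\eta$.

**Remark 1** The algorithm is given $s$ but not $W$. Assumption A2 holds for every $\varepsilon$ if some optimal multiplier has at most $s$ nonzero components, and in particular if at most $s$ functions are active at $x^*$. Any number of functions may be nearly active.

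Let $x_W$ minimize $\max_{i\in W}f_i$. Its optimality conditions give a multiplier $\lambda^*\in\Lambda_s$, supported on indices with $f_i(x_W)=v(W)$, such that $\nabla f_{\lambda^*}(x_W)=0$. Hence

$$\min_x f_{\lambda^*}(x)\ge F^*-\eta,\qquad\text{while}\qquad f_\lambda(x^*)\le F^*\quad\text{for all }\lambda\in\Lambda.\tag{2}$$

We now estimate the gradients from values. Given $\sigma>0$, draw independent standard normal vectors $\xi_1,\dots,\xi_d\in R^n$ and put $h_r=2\sigma/(L\|\xi_r\|^2)$. Define the *sketch*

$$b_i(x):=\frac1{\sqrt d}\left(\frac{f_i(x+h_r\xi_r)-f_i(x)}{h_r}\right)_{r=1}^d,\qquad b_\lambda:=\sum_i\lambda_ib_i.\tag{3}$$

All $m$ vectors $b_i(x)$ are obtained from $d+1$ value evaluations. For $\delta\in(0,1)$, let

$$d(s,\delta):=\left\lceil32s+64\ln\left(2\tbinom ms/\delta\right)\right\rceil .$$

We use the following fact [18, Theorem II.13]. For $a\le d$ and $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times a$ standard normal matrix lie in

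$$\left[\sqrt d-\sqrt a-t,\ \sqrt d+\sqrt a+t\right].\tag{4}$$

**Lemma 1** *Suppose that the gradients are $L$-Lipschitz, and fix $x,x'\in R^n$.*

(i) *If $d\ge d(s,\delta)$, then with probability at least $1-\delta$,*
$$\tfrac12\|\nabla f_\lambda(x)\|^2-8\sigma^2\le\|b_\lambda(x)\|^2\le2\|\nabla f_\lambda(x)\|^2+8\sigma^2\quad\text{for all }\lambda\in\Lambda_s.\tag{5}$$

(ii) *If $d\ge d(1,\delta)$ and the same directions are used at $x$ and $x'$, then with probability at least $1-\delta$, for all $i$,*
$$\tfrac12\|\nabla f_i(x)-\nabla f_i(x')\|^2-32\sigma^2\le\|b_i(x)-b_i(x')\|^2\le2\|\nabla f_i(x)-\nabla f_i(x')\|^2+32\sigma^2 .$$

*Proof* (i) Let $Sz=d^{-1/2}(\xi_r^Tz)_{r=1}^d$. Each difference quotient in (3) differs from $\xi_r^T\nabla f_i(x)$ by at most $Lh_r\|\xi_r\|^2/2=\sigma$. Thus $\|b_\lambda(x)-S\nabla f_\lambda(x)\|\le\sigma$ for $\lambda\in\Lambda$.

The vectors $g=\nabla f_\lambda(x)$ with $\lambda\in\Lambda_s$ lie in $\binom ms$ subspaces of dimension at most $s$. Apply (4) to each subspace with $t^2=2\ln(2\binom ms/\delta)$. Since $(\sqrt s+t)^2\le d/16$, with probability at least $1-\delta$ all these vectors satisfy

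$$\tfrac34\|g\|-\sigma\le\|b_\lambda(x)\|\le\tfrac54\|g\|+\sigma .$$

Now (5) follows from $(a+\sigma)^2\le\frac54a^2+5\sigma^2$ and $(a+\sigma)^2\le\frac98a^2+9\sigma^2$.

(ii) Use the same argument for the $m$ vectors $\nabla f_i(x)-\nabla f_i(x')$, with $2\sigma$ in place of $\sigma$. □

**Algorithm A**

*Step 0.* Choose $\delta\in(0,1)$. Set $K=\lceil4\kappa\ln(2R^2/\varepsilon^2)\rceil$, $d=d(s,\delta/K)$, $\sigma^2=L\eta/4$ and $k=0$.

*Step 1.* Compute the sketch (3) at $x^k$ with fresh directions.

*Step 2.* Choose
$$\lambda^k\in\arg\max_{\lambda\in\Lambda_s}\left\{f_\lambda(x^k)-\frac1{4L}\|b_\lambda(x^k)\|^2\right\}.\tag{6}$$
The working set $W_k$ is the support of $\lambda^k$.

*Step 3.* Evaluate $\nabla f_i(x^k)$ for $i\in W_k$ only, and put
$$g^k=\sum_{i\in W_k}\lambda_i^k\nabla f_i(x^k),\qquad x^{k+1}=x^k-\frac{g^k}{4L}.$$

*Step 4.* Increase $k$ by one. If $k=K$, return $x^K$. Otherwise go to Step 1.

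**Remark 2** Step 2 needs no evaluations and has an explicit form. A maximizer with smallest support $V$ has affinely independent $b_i$, $i\in V$. Otherwise the objective would be affine along a direction in which the support can be reduced. Fix $l\in V$ and put $N=(b_i-b_l,\ i\in V\setminus\{l\})$. Then

$$\lambda_{V\setminus\{l\}}=(N^TN)^{-1}\left[2L\big(f_i(x^k)-f_l(x^k)\big)_{i\in V\setminus\{l\}}-N^Tb_l\right],\qquad\lambda_l=1-\sum_{i\ne l}\lambda_i .$$

This is a gradient projection multiplier formula with sketched gradients. It suffices to evaluate it for all $|V|\le s$ and keep the best nonnegative result. This means solving $m^{O(s)}$ small linear systems.

The next lemma shows that $f_{\lambda^k}$ exceeds the unknown value $F^*$ by a multiple of its squared gradient norm, up to a small error.

**Lemma 2** *Suppose that Assumptions* A1 *and* A2 *hold and that* (5) *holds at $x^k$. Then*
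$$f_{\lambda^k}(x^k)-F^*\ge\frac{\|g^k\|^2}{8L}-2\eta.\tag{7}$$

*Proof* A gradient step of length $1/L$ on $f_{\lambda^*}$, together with (2), gives

$$f_{\lambda^*}(x^k)-\frac1{2L}\|\nabla f_{\lambda^*}(x^k)\|^2\ge F^*-\eta .$$

By (5), the objective in (6) is therefore at least $F^*-3\eta/2$ at $\lambda^*$. At its maximizer $\lambda^k$ it is at most $f_{\lambda^k}(x^k)-\|g^k\|^2/(8L)+\eta/2$. Comparing the two bounds proves (7). □

## 3 Convergence analysis

**Theorem 1** *Suppose that Assumptions* A1 *and* A2 *hold. Then Algorithm* A *returns a point with $\|x^K-x^*\|\le\varepsilon$ with probability at least $1-\delta$. It uses at most*
$$sK=s\left\lceil4\kappa\ln(2R^2/\varepsilon^2)\right\rceil$$
*gradient evaluations and $O\big(K[s\ln(em/s)+\ln(K/\delta)]\big)$ value evaluations.*

*Proof* The directions at iteration $k$ are independent of $x^k$. By Lemma 1(i), inequality (5) holds at all $K$ iterations with probability at least $1-\delta$. Assume this, and put $r_k=\|x^k-x^*\|$. Strong convexity, (2) and (7) give

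$$(g^k)^T(x^k-x^*)\ge f_{\lambda^k}(x^k)-f_{\lambda^k}(x^*)+\frac\mu2r_k^2\ge\frac{\|g^k\|^2}{8L}-2\eta+\frac\mu2r_k^2 .\tag{8}$$

Consequently

$$r_{k+1}^2=r_k^2-\frac{(g^k)^T(x^k-x^*)}{2L}+\frac{\|g^k\|^2}{16L^2}\le\Big(1-\frac1{4\kappa}\Big)r_k^2+\frac\eta L .$$

Thus $r_K^2\le e^{-K/(4\kappa)}R^2+4\eta/\mu\le\varepsilon^2$. Each iteration uses at most $s$ gradient evaluations and $d+1$ value evaluations. □

**Remark 3** The working sets themselves become nearly optimal. From (8) and $\|g^k\|r_k\le\|g^k\|^2/(16L)+4Lr_k^2$ we get $\|g^k\|^2\le16L(4Lr_k^2+2\eta)$. Hence, by (7),

$$v(W_k)\ge f_{\lambda^k}(x^k)-\frac{\|g^k\|^2}{2\mu}\ge F^*-32\kappa Lr_k^2-18\kappa\eta .$$

We now add constraints, beginning with the convex case.

**Corollary 1** *In problem* (1), *let all functions be convex with $L$-Lipschitz gradients, and let $f_i$, $i\in I$, be $\mu$-strongly convex. Suppose that $\|x^0-x^*\|\le R$ and that the solution $x^*$ has a KKT multiplier $\lambda$ with at most $s$ nonzero components and $\sum_{j\in J}\lambda_j\le B$, where $B>0$ is given. Then the conclusions of Theorem* 1 *hold with $\kappa=(1+B)L/\mu$, with $m^2$ in place of $m$, and with twice as many gradient evaluations.*

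*Proof* Put $f_0=0$ and apply Algorithm A to the functions $f_i+Bf_j$, $i\in I$, $j\in J\cup\{0\}$. Their maximum at $x^*$ is $F(x^*)$.

Consider the probability vectors $\lambda_I$ and $(\lambda_J/B,\ 1-\sum_J\lambda_j/B)$. Their supports have total size at most $s+1$. A vertex of their transportation polytope therefore has at most $s$ nonzero entries. The corresponding combination of the new functions is the Lagrangian, which has its minimum $F(x^*)$ at $x^*$. So $x^*$ solves the new problem and Assumption A2 holds. □

Next we drop convexity. Let $x^0$ be feasible, and let $X_0$ be the set of feasible points with $F(x)\le F(x^0)$.

**Assumption A3** All gradients are $L$-Lipschitz on $R^n$ and have norm at most $G$ on $X_0$. Moreover, $F(x^0)-\inf_{X_0}F\le\Delta$, and for every $y\in X_0$,
$$\Big|\arg\max_{i\in I}f_i(y)\Big|+\Big|\arg\max_{j\in J}f_j(y)\Big|\le s .$$

Only exact ties are counted, so no separation between the function values is required. For $x\in X_0$ define

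$$H_x(y):=\max\Big\{\max_{i\in I}f_i(y)-F(x),\ \max_{j\in J}f_j(y)\Big\}+L\|y-x\|^2 .$$

This is a maximum of $m$ functions $h_i$, each $L$-strongly convex with a $3L$-Lipschitz gradient.

**Algorithm B**

*Step 0.* Choose $\varepsilon\in(0,G]$ and $\delta\in(0,1)$. Put $\bar N=\lfloor36L\Delta/\varepsilon^2\rfloor+1$ and $x=x^0$.

*Step 1.* Apply Algorithm A to $H_x$, starting at $x$, with radius $2G/L$, accuracy $\varepsilon'=\varepsilon^2/(360GL)$ and failure probability $\delta/\bar N$. Let $y$ be the result.

*Step 2.* If $H_x(y)\le-\varepsilon^2/(36L)$, replace $x$ by $y$ and go to Step 1. Otherwise return $x$.

**Theorem 2** *Suppose that Assumption* A3 *holds. The outer iterates of Algorithm* B *are feasible and have decreasing objective values. With $K=O(\ln(2G/\varepsilon))$, the algorithm stops after at most $s\bar NK$ gradient evaluations and $O(\bar NK[s\ln(em/s)+\ln(\bar NK/\delta)])$ value evaluations. With probability at least $1-\delta$, its output $x$ admits $\lambda\in\Lambda_s$ such that*

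$$\Big\|\sum_{i=1}^m\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad\sum_{i\in I}\lambda_i\big(F(x)-f_i(x)\big)+\sum_{j\in J}\lambda_j|f_j(x)|\le\frac{\varepsilon^2}{18L}.\tag{9}$$

*Proof* An accepted point is feasible and lowers $F$ by at least $\varepsilon^2/(36L)$. Hence Step 1 is executed at most $\bar N$ times. Each call has condition number $3$, which gives the stated counts.

Let $\hat y$ minimize $H_x$. Since $H_x(\hat y)\le H_x(x)=0$, we have $\hat y\in X_0$. By Assumption A3, at most $s$ of the $h_i$ are active at $\hat y$, so Assumption A2 holds for $H_x$. For an index with $h_i(x)=0$,

$$0\ge h_i(\hat y)\ge-G\|\hat y-x\|+\frac L2\|\hat y-x\|^2 ,$$

so $\|\hat y-x\|\le2G/L$. By Theorem 1, with probability at least $1-\delta$ every call returns $y$ with $\|y-\hat y\|\le\varepsilon'\le G/L$. Each $h_i$ is $10G$-Lipschitz within distance $3G/L$ of $x$. Therefore $H_x(y)\le H_x(\hat y)+\varepsilon^2/(36L)$.

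At termination we thus have $H_x(\hat y)\ge-\varepsilon^2/(18L)$, and strong convexity gives $\|x-\hat y\|\le\varepsilon/(3L)$. Let $\lambda\in\Lambda_s$ be a multiplier at $\hat y$, and put $h_\lambda=\sum_i\lambda_ih_i$. Then

$$\|\nabla h_\lambda(x)\|\le3L\|x-\hat y\|\le\varepsilon,\qquad h_\lambda(x)\ge h_\lambda(\hat y)=H_x(\hat y)\ge-\frac{\varepsilon^2}{18L}.$$

These are the two inequalities in (9). □

**Remark 4** Suppose that $X_0$ is compact and that the Mangasarian-Fromovitz condition holds on it. This condition follows from the linear independence assumption of [9]. Then $\sum_{i\in I}\lambda_i$ in (9) is bounded away from zero for small $\varepsilon$. Otherwise a limit would give a vanishing convex combination of active constraint gradients. Dividing by this sum turns (9) into approximate KKT conditions.

## 4 Lower bounds

If the active set were known, the accelerated method of [6, Section 2.3] would need $\tilde O(s\sqrt\kappa)$ gradients. We show that the larger count $s\kappa$ in Theorem 1 is unavoidable when it is unknown.

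The hard problem has about $\kappa$ groups of $s$ functions. Each group conceals one direction, which is exposed only after all $s$ of its gradients have been evaluated. One group is active at the solution, but it behaves like the others until its direction is found.

**Theorem 3** *Let $1\le s\le m$, $\kappa\ge165$ and $T=\lfloor\min\{m/s,\kappa/165\}\rfloor$. Consider a randomized method that uses at most $p\le sT/4$ gradient evaluations and at most $q$ value evaluations. Put $Q=p+q+1$, and suppose that*
$$n\ge\max\{200sT,\ 512TQ\ln(40TQ)\}.$$
*Then there is a problem satisfying Assumption* A1, *with $\mu=1$, $L=\kappa$, $x^0=0$ and $R=\sqrt2$, such that:*

(i) *exactly $s$ functions are active at $x^*$, with affinely independent gradients and positive multipliers;*

(ii) *the output $\hat x$ satisfies $\|\hat x-x^*\|>R/4$ with probability greater than $1/2$.*

*Proof* We proceed in four steps.

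**A. A random problem.** Put $\gamma=8\sqrt T$ and $M=4\gamma^2s^2\sqrt Q$. For $j\le T$ and $l\le s-1$, let $u_j$ and $w_{jl}$ be independent $N(0,n^{-1}I_n)$ vectors. Fix an $s\times(s-1)$ matrix $E$ whose columns are orthonormal and orthogonal to the all-ones vector. Define

$$r_{ji}=\gamma u_j+M\sum_lE_{il}w_{jl},\qquad i=1,\dots,s .$$

The average of $r_{ji}$ over $i$ is $\gamma u_j$. The *reference problem* consists of the functions $r_{ji}^Tx+\frac32\|x\|^2$, together with $m-sT$ copies of $\frac32\|x\|^2-8$.

Let $\mathcal E_1$ be the event that the $n\times sT$ matrix with columns $u_j,w_{jl}$ has all its singular values in $[2^{-1/2},2^{1/2}]$. By (4) with $t=3$, it has probability at least $0.97$. On $\mathcal E_1$, let $x^*$ be the least norm solution of

$$u_j^Tx=-T^{-1/2},\qquad w_{jl}^Tx=0\qquad\text{for all }j,l .$$

Then $\|x^*\|^2\le2$, and $r_{ji}^Tx^*=-8$ for all $j,i$.

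Choose $j_*$ uniformly from $\{1,\dots,T\}$, independently of everything else. Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[3/2,\infty)$ and $0\le\psi''\le1$. Put

$$c=\gamma u_{j_*}+x^*,\qquad \phi(x)=-c^Tx-\|x\|^2-2 .$$

The *hard problem* is obtained by adding $\psi(\phi(x))$ to each function of group $j_*$.

**B. Properties of the hard problem.** A modified function has Hessian

$$\big(3-2\psi'(\phi)\big)I_n+\psi''(\phi)\nabla\phi\nabla\phi^T .$$

Where $\phi\ge0$,

$$\|\nabla\phi\|^2=\|c\|^2-4(\phi+2)\le\|c\|^2\le2(8\sqrt T+1)^2\le162T .$$

So all Hessians lie between $I_n$ and $165T\,I_n$, and $165T\le\kappa$.

All reference functions have the same value at $x^*$, and $\phi(x^*)=6-2\|x^*\|^2\ge2$. Thus exactly the functions of group $j_*$ are active there. Their average gradient is

$$\gamma u_{j_*}+3x^*-c-2x^*=0 .$$

Hence $x^*$ is the solution, with multipliers $1/s$. The active gradients are affinely independent because the $w_{j_*l}$ are linearly independent. This proves (i).

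Finally, if $|u_{j_*}^Tx|\le\|x\|/\gamma$, then

$$\phi(x)\le(1+\sqrt2)\|x\|-\|x\|^2-2<0,\tag{10}$$

so the two problems agree near $x$.

**C. What the method learns from the reference problem.** Fix the method's random choices and run it on the reference problem. Let $y^1,\dots,y^Q$ be its evaluation points followed by its output, repeating the output if necessary. Call a group *opened* once all $s$ of its gradients have been requested. At most $p/s\le T/4$ groups are ever opened.

Let $Y_t=\operatorname{span}\{y^1,\dots,y^t\}$. At call $t$ we reveal the projections of all $r_{ji}$ onto $Y_t$. If the gradient of function $(j,i)$ is requested, we also reveal $r_{ji}$. This information determines the answer to the call. Let $v^t$ be the unit vector added to an orthonormal basis when passing from $Y_{t-1}$ to $Y_t$, or zero if these spaces coincide.

Each observation is a linear function of a Gaussian array and is chosen from the earlier observations. By induction, the conditional law of the array is the same as if these linear functions had been fixed in advance.

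Let $A$ be the set of indices requested in group $j$ before call $t$, and suppose that $a=|A|<s$. Different groups, and coordinates along orthogonal directions, are independent. So the only observations that affect $u_j^Tv^t$ are $r_{ji}^Tv^t$, $i\in A$. The conditional law of $u_j^Tv^t$ is therefore normal, with variance at most $1/n$ and mean

$$\beta_a\sum_{i\in A}r_{ji}^Tv^t,\qquad\beta_0=0,\qquad\beta_a=\frac{\gamma a}{\gamma^2a^2+M^2a(s-a)/s}\le\frac{\gamma s}{M^2}.$$

Put $\theta=1/(\gamma\sqrt Q)$. On $\mathcal E_1$ we have $\|r_{ji}\|\le2M$, so this mean has absolute value at most $2\gamma s^2/M=\theta/2$.

Let $\mathcal E_2$ be the event that, for all such pairs $(j,t)$, the deviation from the conditional mean is at most $\theta/2$. Its complement has probability at most $2TQe^{-n\theta^2/8}\le0.05$. On $\mathcal E_1\cap\mathcal E_2$, every group $j$ that is never opened satisfies

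$$|u_j^Ty^t|\le\theta\sqrt Q\,\|y^t\|=\|y^t\|/\gamma\qquad\text{for all }t.\tag{11}$$

**D. Conclusion.** The reference run is independent of $j_*$. With probability at least $0.97-0.05-0.25>1/2$, both events hold and group $j_*$ is never opened. By (10) and (11), the run on the hard problem then coincides with the reference run.

If $\|\hat x\|>2$, then $\|\hat x-x^*\|>2-\sqrt2>R/4$. Otherwise (11) gives $u_j^T(\hat x-x^*)\ge3/(4\sqrt T)$ for at least $3T/4$ groups. Hence

$$2\|\hat x-x^*\|^2\ge\sum_j\big(u_j^T(\hat x-x^*)\big)^2\ge\frac{27}{64},$$

and again $\|\hat x-x^*\|>R/4$. Averaging over the random problem yields one fixed problem, with data in $\mathcal E_1$, for which (ii) holds. □

For $\kappa\ge165$ and $m\ge s\kappa$, Theorems 1 and 3 show that accuracy $R/4$ costs $\Theta(s\kappa)$ gradient evaluations in high dimension. The next theorem shows that randomization is essential. It covers every deterministic threshold or identification rule.

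**Theorem 4** *Consider a deterministic method that uses at most $q$ value evaluations and at most $m-1$ gradient or weighted gradient evaluations. Let $n\ge m+q+1$. Then there are functions $f_i(x)=a_i^Tx+\frac12\|x\|^2$ such that $\|x^*\|=1$, exactly one function is active at $x^*$, and the output satisfies $\|\hat x-x^*\|\ge\sqrt3/2$.*

*Proof* Let $A$ have rows $a_i^T$. A value evaluation reveals $Ax$, and a weighted gradient evaluation reveals $A^Ty$. We may assume that exactly $m-1$ linearly independent weights $y^1,\dots,y^{m-1}$ are used. Dependent requests can be answered from earlier ones, and extra requests can be added at the end.

We construct $A=\sum_{t=1}^m\alpha^te_t^T$ during the run. The vectors $\alpha^t\in R^m$ and $e_t\in R^n$ are chosen when $y^t$ is submitted, and for $t=m$ after the output. We require that:

- $e_t$ is a unit vector orthogonal to $e_1,\dots,e_{t-1}$ and to all earlier value evaluation points, and $e_m\perp\hat x$;
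- $(y^r)^T\alpha^t=0$ for $r<t$.

The first requirement can be met because $n\ge m+q+1$. Together they ensure that answers computed from the terms chosen so far agree with the final matrix.

To define $\alpha^t$, use Gaussian elimination to choose distinct indices $i_1,i_2,\dots$ such that each matrix $(y^r_{i_l})_{r,l\le t}$ is nonsingular. Put $P_t=\{i_1,\dots,i_t\}$, and let $i_*$ be the index outside $P_{m-1}$.

There is a vector $z^t$ supported on $P_t$ with $z^t_{i_t}=1$ and $(y^r)^Tz^t=0$ for $r<t$. Starting from $d^0=0$, put $d^t=d^{t-1}+\theta_tz^t$. Here $\theta_t>0$ is so small that $d^t$ is positive on $P_t$.

Let $\omega_t=1/(2\sqrt m)$ for $t<m$, and choose $\omega_m\ge\sqrt3/2$ so that $\sum_t\omega_t^2=1$. Put $c^0=0$. For $1\le t<m$, let $c^t$ be the unique vector with

$$c_i^t=\sum_{r\le t}\omega_r^2\quad(i\notin P_t),\qquad (y^r)^Tc^t=(y^r)^T(\mathbf 1+d^t)\quad(r\le t).$$

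Finally put $c^m=\mathbf 1+d^{m-1}$ and $\alpha^t=(c^{t-1}-c^t)/\omega_t$. These definitions use only information available at step $t$, and they give $(y^r)^T\alpha^t=0$ for $r<t$.

Let $x^*=\sum_t\omega_te_t$. Since $\alpha^t_{i_*}=-\omega_t$, we have $a_{i_*}=-x^*$, so $x^*$ minimizes $f_{i_*}$. Moreover,

$$Ax^*=\sum_t\omega_t\alpha^t=-\mathbf 1-d^{m-1}.$$

Thus all other functions are strictly smaller at $x^*$, and $x^*$ minimizes $F$. Since $e_m\perp\hat x$, we get $\|\hat x-x^*\|\ge\omega_m\ge\sqrt3/2$. □

On these problems Algorithm A reaches accuracy $1/2$, with any fixed success probability below one, after $O(1)$ gradient evaluations and $O(\log 2m)$ value evaluations.

## 5 Acceleration by weighted gradients

Weighted gradients avoid the obstruction of Theorem 3. We apply entropy smoothing [3] to the sparse combinations $f_\lambda$ rather than to the individual functions. Sketches remove the combinations with large gradients, which keeps the smoothed function well conditioned.

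Suppose that Assumptions A1 and A2 hold and that $\|\nabla f_i(x)\|\le G$ whenever $\|x-x^0\|\le2R$. Strong convexity implies $G\ge2\mu R$. Put

$$P=\Big\lceil\frac{2sG}{\mu\varepsilon}\Big\rceil,\qquad\ell=s\ln\big(m(P+1)\big),\qquad L'=1801L\ell,\qquad\alpha=\sqrt{\mu/L'},$$

$$\rho_k=(2GR+\mu R^2)(1-\alpha/2)^k,\qquad\tau_k=\frac{\rho_k}{2\ell}.$$

Let $K$ be the first index with $\rho_K\le\eta$. Let $\mathcal K_0$ consist of all $\lambda\in\Lambda_s$ for which $P\lambda$ is integral, so that $|\mathcal K_0|\le e^\ell$. For the decreasing sets $\mathcal K_k$ constructed below, define

$$\Phi_k(x)=\tau_k\ln\sum_{\lambda\in\mathcal K_k}\exp\big(f_\lambda(x)/\tau_k\big).$$

One value evaluation and one weighted gradient evaluation give $\nabla\Phi_k(x)$.

**Algorithm C** Put $z^0=x^0$. For $k=0,\dots,K-1$, perform the following steps, and then return $z^K$.

*Step 1.* Put $y^k=(x^k+\alpha z^k)/(1+\alpha)$ and $\mathcal K_{k+1}=\mathcal K_k$.

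*Step 2.* If $k$ is a multiple of $\lfloor1/\alpha\rfloor$, put $\bar y=y^k$ and $\bar\rho=\rho_k$. In that case, sketch at $\bar y$ with $d(s,\delta/(2K))$ fresh directions and $\sigma^2=L\bar\rho/8$, and delete from $\mathcal K_{k+1}$ every $\lambda$ with $\|b_\lambda(\bar y)\|^2>25L\bar\rho$.

*Step 3.* Sketch at both $y^k$ and $\bar y$ with the same $d(1,\delta/(2K))$ fresh directions and $\sigma^2=L\bar\rho/32$. Delete every $\lambda$ with
$$\sum_i\lambda_i\|b_i(y^k)-b_i(\bar y)\|^2>97L\bar\rho .$$
If no multiplier remains, stop with failure.

*Step 4.* With $g=\nabla\Phi_{k+1}(y^k)$, put
$$x^{k+1}=y^k-\frac g{L'},\qquad z^{k+1}=(1-\alpha)z^k+\alpha y^k-\frac\alpha\mu g .$$

**Theorem 5** *Under the assumptions of this section, Algorithm* C *returns a point with $\|z^K-x^*\|\le\varepsilon$ with probability at least $1-\delta$. With $\chi=\ln(m\kappa G/(\mu\varepsilon\delta))$, it uses $O(\sqrt{s\kappa}\,\chi^{3/2})$ weighted gradient evaluations and $O(s\chi^2+\sqrt{s\kappa}\,\chi^{5/2})$ value evaluations.*

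*Proof* We have $\ell=O(s\chi)$ and $K=O(\chi/\alpha)$. Step 2 takes $O(\chi)$ sketches of size $O(s\chi)$ in total. Step 3 uses $O(\chi)$ value evaluations per iteration. This gives the counts. With probability at least $1-\delta$, the conclusions of Lemma 1 hold for all sketches, and we assume this from now on.

**A. A good grid multiplier.** Round the components of $\lambda^*$ up or down to obtain $\lambda^\circ\in\mathcal K_0$, with no larger support and with $\|\lambda^\circ-\lambda^*\|_1\le s/P$. Write $f^\circ=f_{\lambda^\circ}$.

Strong convexity gives $\|x_W-x^*\|^2\le2\eta/\mu\le R^2$. Therefore $f^\circ(x_W)=v(W)$ and $\|\nabla f^\circ(x_W)\|\le sG/P\le\mu\varepsilon/2$. It follows that

$$\min f^\circ\ge v(W)-\eta\ge F^*-2\eta .$$

Let $x^\circ$ minimize $f^\circ$, and put $D(x)=f^\circ(x)-f^\circ(x^\circ)$. Then $D(x^*)\le2\eta$. We use two standard consequences of convexity and smoothness:

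$$\|\nabla f^\circ(x)\|^2\le2LD(x),\qquad\sum_i\lambda_i^\circ\|\nabla f_i(x)-\nabla f_i(x^\circ)\|^2\le2LD(x).\tag{12}$$

The second, familiar from variance reduction [19], follows by averaging the inequalities

$$\|\nabla f_i(x)-\nabla f_i(x^\circ)\|^2\le2L\big[f_i(x)-f_i(x^\circ)-\nabla f_i(x^\circ)^T(x-x^\circ)\big].$$

We prove by induction that

$$\lambda^\circ\in\mathcal K_k,\qquad\Phi_k(x^k)-F^*+\frac\mu2\|z^k-x^*\|^2\le\rho_k.\tag{13}$$

For $k=0$ this follows from $\Phi_0(x^0)\le F^*+GR+\rho_0/2$. Since $f^\circ\le\Phi_k$ when $\lambda^\circ\in\mathcal K_k$, (13) implies

$$D(x^k)+\frac\mu2\|z^k-x^*\|^2\le\rho_k+2\eta.\tag{14}$$

**B. The good multiplier survives.** Assume (13) up to an index $k<K$, so that $\eta<\rho_k$. By (14) and strong convexity,

$$\|z^k-x^k\|\le\|z^k-x^*\|+\|x^*-x^\circ\|+\|x^\circ-x^k\|\le(2\sqrt6+2)\sqrt{\rho_k/\mu}.$$

Hence $\|y^k-x^k\|\le7\sqrt{\rho_k/L'}\le\sqrt{\rho_k/L}$. Smoothness and (12) now give

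$$D(y^k)\le\Big(\sqrt{D(x^k)}+\sqrt{L/2}\,\|y^k-x^k\|\Big)^2\le6\rho_k\le6\bar\rho .$$

The same bound holds at $\bar y$. By (12),

$$\|\nabla f^\circ(\bar y)\|^2\le12L\bar\rho,\qquad\sum_i\lambda^\circ_i\|\nabla f_i(y^k)-\nabla f_i(\bar y)\|^2\le48L\bar\rho .$$

By Lemma 1, $\lambda^\circ$ passes both tests. Thus $\lambda^\circ\in\mathcal K_{k+1}$.

**C. All survivors have small gradients.** For $\lambda\in\mathcal K_{k+1}$, the tests, Lemma 1 and Jensen's inequality give

$$\|\nabla f_\lambda(\bar y)\|^2\le52L\bar\rho,\qquad\|\nabla f_\lambda(y^k)-\nabla f_\lambda(\bar y)\|^2\le196L\bar\rho .$$

Bernoulli's inequality gives $\bar\rho\le2\rho_{k+1}$. Therefore $\|\nabla f_\lambda(y^k)\|^2\le\Gamma^2:=900L\rho_{k+1}$.

Write $\Phi=\Phi_{k+1}$, $\tau=\tau_{k+1}$ and $y=y^k$. Let $\mathbb E$ denote averaging over $\mathcal K_{k+1}$ with weights proportional to $\exp(f_\lambda(y)/\tau)$. For any $u\in R^n$, smoothness and Hoeffding's lemma yield

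$$\Phi(y+u)\le\Phi(y)+\frac L2\|u\|^2+\tau\ln\mathbb E\,e^{\nabla f_\lambda(y)^Tu/\tau}\le\Phi(y)+g^Tu+\frac12\Big(L+\frac{\Gamma^2}\tau\Big)\|u\|^2 .$$

Since $L+\Gamma^2/\tau\le L'$, we obtain

$$\Phi(x^{k+1})\le\Phi(y)-\frac{\|g\|^2}{2L'}.\tag{15}$$

**D. Completion of the induction.** We follow Nesterov's argument [6]. Put $w=(1-\alpha)(z^k-x^*)+\alpha(y-x^*)$. Then $\alpha w=(1-\alpha)(y-x^k)+\alpha(y-x^*)$. As $\Phi$ is $\mu$-strongly convex,

$$\alpha g^Tw\ge\Phi(y)-(1-\alpha)\Phi(x^k)-\alpha\Phi(x^*)+\frac{\alpha\mu}2\|y-x^*\|^2 .$$

Expanding $z^{k+1}-x^*=w-\alpha g/\mu$ and using convexity of the squared norm gives

$$\frac\mu2\|z^{k+1}-x^*\|^2\le\frac{(1-\alpha)\mu}2\|z^k-x^*\|^2+\frac{\alpha\mu}2\|y-x^*\|^2-\alpha g^Tw+\frac{\|g\|^2}{2L'} .$$

Combining these two inequalities with (15), we get

$$\Phi(x^{k+1})+\frac\mu2\|z^{k+1}-x^*\|^2\le(1-\alpha)\Big[\Phi(x^k)+\frac\mu2\|z^k-x^*\|^2\Big]+\alpha\Phi(x^*).$$

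Deleting multipliers and lowering $\tau$ can only decrease the entropy function, so $\Phi\le\Phi_k$. Also $\Phi(x^*)\le F^*+\tau\ell\le F^*+\rho_k/2$. The right side is thus at most $F^*+(1-\alpha/2)\rho_k$. This proves (13) for $k+1$.

Finally, (14) at $k=K$ gives $\|z^K-x^*\|^2\le6\eta/\mu\le\varepsilon^2$. □

The reduction in Corollary 1 also extends Theorem 5 to convex constraints, since one weighted gradient of the new functions is one weighted gradient of the original ones.

## 6 Conclusions

For smooth strongly convex minimax problems, the number of evaluations can be bounded globally by the size $s$ of the best working set, with only logarithmic dependence on the total number of functions. In detail:

(1) Randomized working set methods need $\Theta(s\kappa)$ gradient evaluations to reach accuracy $R/4$, when $\kappa\ge165$, $m\ge s\kappa$ and the dimension is large.

(2) In large dimension, no deterministic rule can guarantee fewer than $m$ gradient evaluations, even with one active function.

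(3) Weighted gradients reduce the total number of evaluations to $\tilde O(s+\sqrt{s\kappa})$.

(4) Under Assumption A3, the same working set gives a feasible descent method for nonconvex constrained problems with $\tilde O(s\varepsilon^{-2})$ evaluations.

## 7 Results and discussion

These results concern evaluation counts in exact arithmetic, and we report no numerical experiments. They are relevant when all function values together cost about as much as one gradient. Algorithm A searches over $m^{O(s)}$ supports, and Algorithm C maintains up to $e^\ell$ multipliers. We do not know whether comparable counts are possible in polynomial time.

Three gaps remain. Theorem 3 does not contain the factor $\ln(R/\varepsilon)$ of Theorem 1. We do not prove that the product $s\varepsilon^{-2}$ in Theorem 2 is optimal. We also leave open whether $\sqrt{s\kappa}$ in Theorem 5 can be replaced by $\sqrt\kappa$.
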